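# A sharp spectral threshold for the semi-convergence of the Landweber iteration

Claude

*Autonomous unpublished manuscript*

**Abstract**

The reconstruction error of the Landweber iteration is usually described as decreasing up to some iterate and increasing afterwards. We ask when this holds for the realized error. We consider injective Hilbert–Schmidt operators $A$, white Gaussian noise and step sizes below $\|A\|^{-2}$. Under a monotonicity and a regularity condition on the spectrum, we characterize the operators for which, for every nonzero solution, the error has exactly one local minimum with probability tending to one as the noise vanishes. This property holds for singular values $s_i\sim b\,i^{-p}$ with $p>1/2$. For $s_i=b\exp(-\gamma i^a)$ it holds if and only if $a<1/3$. For all $a<1$ the first local minimum is nevertheless asymptotically as good as the global one, whereas for $a>1$ it can be worse by an unbounded factor.

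*Keywords:* Landweber algorithm, Semi-convergence, Stopping rule, White noise, Inverse problems

## 1. Introduction

The Landweber method [1] is the standard example of a semi-convergent iteration: with noisy data, the iterates first approach the solution and then move away from it [2, 3]. Benvenuto and Campi [4] built a stopping rule on this picture. They estimate the increment of the reconstruction risk and stop when the estimate first becomes non-negative. Their benchmark, however, is the iterate that minimizes the realized error over the whole run. The rule looks for a *first* minimum and is judged against the *global* one, so it is natural to ask whether the error has only one.

The results we know do not decide this. In the deterministic theory, the error decreases as long as the residual is large compared with the noise [5, 6], but it need not increase from then on. Elfving, Nikazad and Hansen [7] explain semi-convergence by splitting the error into an iteration error and a noise error, and bounding the latter. Under white noise, Blanchard, Hoffmann and Reiß [8] use the index at which bias and variance balance, which is optimal up to a constant whatever the shape of the curve. For the expected error of gradient descent, Sonthalia, Lok and Rebrova [9] give conditions under which early stopping is beneficial, and Heckel and Yilmaz [10] show that superposed bias–variance curves can produce a second descent. To our knowledge, no criterion for the realized error to have a single minimum has been given.

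In this paper we give such a criterion for Hilbert–Schmidt operators, white Gaussian noise and step sizes below $\|A\|^{-2}$. It involves one sequence $V_k$, the normalized increment of the variance of the iterates. The risk has no second descent, whatever the solution, exactly when $V_k$ is nondecreasing. The realized error needs more. For regular spectra with eventually nondecreasing $V_k$, it has a single minimum for every nonzero solution, with probability tending to one, exactly when $\sqrt{V_{\lceil\lambda k\rceil}}-\sqrt{V_k}\to\infty$ for all $\lambda>1$. No source condition is required. The proof counts level crossings in the manner of the Kac–Rice formula; Hall and Marron [11] studied the local minima of cross-validation in a similar spirit.

In Section 2 we prove the criterion, compare the first minimum with the global one, and pass to matrices. In Section 3 we compute the thresholds for polynomial and exponential decay. Section 4 contains our conclusions.

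## 2. A criterion based on the increments of the variance

Let $A:\mathcal X\to\mathcal Y$ be an injective Hilbert–Schmidt operator between infinite-dimensional Hilbert spaces, with singular values $s_1\ge s_2\ge\dots$ and right singular vectors $\varphi_i$. We observe $y^\sigma=Ax^*+\sigma\xi$, where $\xi$ is white Gaussian noise. Its coordinates $\xi_i$ along the left singular vectors are independent standard normal variables. The iteration is
$$x_{k+1}^\sigma=x_k^\sigma-\tau A^*(Ax_k^\sigma-y^\sigma),\qquad x_0^\sigma=0,\qquad 0<\tau\|A\|^2<1 .$$
Set $\mu_i=\tau s_i^2$, $z_i=1-\mu_i$, $q_i=(1+z_i)/2$ and $\theta_i=s_i\langle x^*,\varphi_i\rangle/\sigma$. The reconstruction error is
$$e_k:=\|x_k^\sigma-x^*\|^2=\tau\sigma^2\sum_i\mu_i^{-1}\big((1-z_i^k)\xi_i-z_i^k\theta_i\big)^2. \tag{1}$$
Write $\Delta$ for the forward difference in $k$. The increment computed in [4, Theorem 1] takes the form
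$$D_k:=\frac{\Delta e_k}{2\tau\sigma^2}=W_k-B_k+T_k, \tag{2}$$
where
$$W_k=\sum_i\omega_{ik}\xi_i^2,\qquad B_k=\sum_iq_iz_i^{2k}\theta_i^2,\qquad T_k=\sum_ig_{ik}\theta_i\xi_i,$$
with $\omega_{ik}=z_i^k(1-q_iz_i^k)$ and $g_{ik}=z_i^k(1-2q_iz_i^k)$. The sequence
$$V_k:=\mathbb EW_k=\sum_i\omega_{ik}$$
depends only on $A$ and $\tau$.

We call $(e_k)$ *unimodal* if it decreases strictly up to some index and increases strictly afterwards. A sequence has a *second descent* if a positive increment is followed, at some later index, by a negative one. Almost surely no $D_k$ vanishes. For $x^*\ne0$, the sequence $B_k$ decreases strictly to zero. For fixed $k$, moreover, $B_k\to\infty$ and $D_k\to-\infty$ as $\sigma\to0$.

**Theorem 1. Risk.** *The risk $\mathbb Ee_k$ has no second descent, for all $x^*$ and $\sigma$, if and only if $V_k$ is nondecreasing. If $V_k$ is nondecreasing for large $k$, then for each $x^*\neq0$ the risk has no second descent when $\sigma$ is small.*

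PROOF. We have $\mathbb ED_k=V_k-B_k$, which is nondecreasing wherever $V_k$ is. On any fixed initial range it is negative for small $\sigma$, provided $x^*\ne0$. Conversely, suppose $V_k>V_{k+1}$. Take $x^*=\varphi_j$ and choose $\sigma$ so that $\theta_j^2=(V_k+V_{k+1})/2$. For large $j$ we get $\mathbb ED_k>0>\mathbb ED_{k+1}$. $\square$

Thus a component of $x^*$ on a very small singular value shifts $D_k$ by an almost constant amount. Since $W_k$ fluctuates by about $\sqrt{V_k}$ when $k$ changes by a fixed factor, the growth of $V_k$ has to outweigh these fluctuations. We use three conditions.

- **(M)** $V_k$ is nondecreasing for large $k$.
- **(R)** For some $R>1$ and all large $k$, the set $J_k=\{i:1/R\le k\mu_i\le R\}$ has at least $V_k/R$ elements.
- **(G)** $\sqrt{V_{\lceil\lambda k\rceil}}-\sqrt{V_k}\to\infty$ for every $\lambda>1$.

Below, $c$ and $C$ are positive constants that do not depend on $k$ or $\sigma$. For $k\ge1$, direct computation gives $0<\omega_{ik}\le\min\{1,(k+1)\mu_i\}$ and
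$$\omega_{il}\le2\omega_{ik}\quad(k\le l\le2k),\qquad |\Delta^r\omega_{ik}|,\ |\Delta^rg_{ik}|\le7\mu_i^rz_i^k\quad(r=1,2). \tag{3}$$
In particular, $V_k\le Ck$ and $V_l\le2V_k$ for $k\le l\le 2k$. Since $z_i^k\le e^{-k\mu_i}$, we also have
$$(k\mu_i)^{2r}z_i^{2k}\le C\omega_{ik}\qquad(r=1,2). \tag{4}$$

We need three standard Gaussian inequalities [12, 13]:

- The moment bound $\|\sum a_i(\xi_i^2-1)\|_p\le C_p(\sum a_i^2)^{1/2}$.
- The Sudakov–Fernique inequality: of two centred Gaussian processes, the one with smaller $L^2$ increments has the smaller expected supremum.
- Anderson's inequality: a ball of given radius has the largest standard Gaussian measure when it is centred at the origin.

The second part of the next lemma is a familiar bound for ordered smoothers, cf. [14].

**Lemma 2.** *For $n\ge1$ let $G_n=\max_{n\le k\le2n}\big(|W_k-V_k|+n|\Delta W_k-\Delta V_k|\big)$. For $p\ge2$ and $v>0$,*
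$$\|G_n\|_p\le C_p\sqrt{V_n},\qquad \mathbb E\sup_k\frac{|T_k|}{B_k+v}\le\frac C{\sqrt v}.$$

PROOF. By (3), (4) and the moment bound, $\|\Delta^r(W_k-V_k)\|_p\le C_pn^{-r}\sqrt{V_n}$ for $r=0,1,2$ and $n\le k\le2n$. Bounding each maximum by its first term plus the sum of the absolute increments proves the first claim.

The map $u\mapsto u(1-2q_iu)$ is 3-Lipschitz on $[0,1]$, and $(u-u')^2\le|u^2-u'^2|$ there. Hence $\mathbb E(T_k-T_l)^2\le18|B_k-B_l|$. This includes $l=\infty$, with $T_\infty=B_\infty=0$. Comparison with Brownian motion gives $\mathbb E\sup\{|T_k|:B_k\le t\}\le C\sqrt t$. Apply this with $t=2^jv$, multiply by $2^{1-j}/v$ and sum over $j\ge0$. $\square$

We can now prove the positive result.

**Theorem 3. Sufficiency.** *Assume (M), (R) and (G). For every $x^*\ne0$, the probability that $(e_k)$ is unimodal tends to one as $\sigma\to0$.*

PROOF. Conditions (M) and (G) imply $\sqrt{V_k}/\log k\to\infty$. Let $k_0$ be a power of two beyond which $V_k$ is nondecreasing. Let $m$ be the first index with $V_m\ge B_m$, and put $v=V_m$. Then $m\to\infty$ and $v\to\infty$ as $\sigma\to0$. Fix $\Lambda>1$ and $\varepsilon\in(0,1/4)$; the constants $C$ will not depend on them. Write $\ell_k=1+|\log(k/m)|$.

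*Step 1: localization.* Iterating (G) with $\lambda=1+\varepsilon/2$ gives a quantity $\Gamma=\Gamma(\sigma)\to\infty$ such that
$$\begin{aligned}\sqrt{V_k}-\sqrt v&\ge\Gamma\ell_k&&\text{for }k\ge(1+\varepsilon)m,\\ \sqrt{V_{m-1}}-\sqrt{V_k}&\ge\Gamma\ell_k&&\text{for }k_0\le k\le(1-\varepsilon)m.\end{aligned}\tag{5}$$
In the second line, the case $k<\sqrt m$ reduces to $k=\lceil\sqrt m\rceil$ by (M).

Apply Lemma 2, with Chebyshev's inequality on each dyadic block. We obtain an event $\Omega$ of probability at least $1-C/\Lambda-o(1)$ on which $D_k<0$ for $k\le k_0$ and, for all $k\ge k_0$,
$$|W_k-V_k|+k|\Delta W_k-\Delta V_k|\le C\Lambda\ell_k\sqrt{V_k},\qquad |T_k|\le\Lambda\frac{B_k+v}{\sqrt v}. \tag{6}$$
Work on $\Omega$, with $\sigma$ small. For $k\ge(1+\varepsilon)m$ we have $B_k\le v$, so (5) and (6) give
$$D_k\ge(\Gamma-C\Lambda)\ell_k\sqrt{V_k}>0 .$$
For $k_0\le k<m$ we have
$$D_k\le V_k-(1-\Lambda/\sqrt v)B_k+C\Lambda\ell_k\sqrt v,\qquad B_k>V_{m-1}\ge v/2 .$$
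By (5), this bound is negative when $k\le(1-\varepsilon)m$. For the other $k<m$ it is negative when $B_k>4v$. Therefore $D_k$ is negative to the left, and positive to the right, of the integer interval
$$I=\{k:|k-m|\le\varepsilon m,\ B_k\le4v\}.$$
It remains to exclude $D_k>0>D_{k+1}$ for $k\in I$.

*Step 2: downcrossings.* Split $T_k=T_k'+T_k''$, where $T_k'$ is the sum over $i\in J_m$. By (3), $\|\Delta^rT_k'\|_2\le Cm^{-r}\sqrt v$ for $k\in I$ and $r=1,2$. Put $\delta=\sqrt v/m$. Summing second differences gives $\mathbb E\max_I|\Delta T_k'|\le C\delta$. We may therefore include the event $\max_I|\Delta T_k'|\le\Lambda\delta$ in $\Omega$.

Let $p_k=B_k-B_{k+1}$. Since $\Delta V_k\ge0$, on $\Omega$ we have, for $k\in I$,
$$-\Delta D_k\le Y_k:=C\Lambda\delta+\big(-\Delta T_k''-p_k-\delta\big)_+ .$$
A downcrossing at $k$ thus forces $0<D_k<Y_k$. The variable $Y_k$ depends only on the $\xi_i$ with $i\notin J_m$.

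Given these $\xi_i$, the variable $D_k$ is a constant plus $\sum_{i\in J_m}(\omega_{ik}\xi_i^2+g_{ik}\theta_i\xi_i)$, and all these $\omega_{ik}$ are at least $c$. Its characteristic function is bounded in modulus by $(1+ct^2)^{-\#J_m/4}$. By (R), its density is at most $C/\sqrt v$. Consequently,
$$\mathbb P(\Omega\text{ holds and there is a downcrossing in }I)\le\frac C{\sqrt v}\sum_{k\in I}\mathbb EY_k. \tag{7}$$

To bound the sum, note that $p_k-p_{k+1}=4\sum_iq_i^3\mu_i^2z_i^{2k}\theta_i^2$. By (3), $\mathbb E(\Delta T_k'')^2\le C(p_k-p_{k+1})$. Using $(t-u)_+\le t^2/(4u)$ for $u>0$, and $p_k\le4v$ on $I$, we get
$$\sum_{k\in I}\mathbb E\big(-\Delta T_k''-p_k-\delta\big)_+\le C\sum_{k\in I}\frac{p_k-p_{k+1}}{p_k+\delta}\le C\log\Big(1+\frac{4v}\delta\Big)\le C\log m .$$
The right-hand side of (7) is therefore at most $C\Lambda(\varepsilon+1/m)+C(\log m)/\sqrt v$.

The probability that $(e_k)$ is not unimodal thus has upper limit at most $C/\Lambda+C\Lambda\varepsilon$. Let $\varepsilon\to0$ and then $\Lambda\to\infty$. $\square$

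For the converse, let $\mathcal X_\nu$, $\nu\ge0$, be the range of $(A^*A)^\nu$ with its natural Hilbert norm. A property is *generic* in $\mathcal X_\nu$ if it holds on a dense $G_\delta$ subset. We also use the weak gap condition
$$\mu_{i+1}\ge\mu_i^2\quad\text{for all large }i. \tag{8}$$

**Theorem 4. Necessity.** *Suppose that either (a) $V_k$ is bounded and (8) holds, or (b) (M) and (R) hold and (G) fails. There is $\eta>0$ such that, for every $\nu\ge0$, a generic $x^*\in\mathcal X_\nu$ satisfies*
$$\limsup_{\sigma\to0}\mathbb P\big((e_k)\text{ has a second descent}\big)\ge\eta .$$
*In particular, under (M) and (R), condition (G) is necessary and sufficient for the conclusion of Theorem 3.*

PROOF. Condition (R) makes $J_k$ nonempty for large $k$. Hence $\mu_{i+1}/\mu_i$ is bounded below, and (8) holds. In case (b) we may therefore assume $V_k\to\infty$.

*Step 1: a drop of $W_k$.* We find indices $k_n\to\infty$ and $l_n\in(k_n,2k_n]$ such that $v_n:=V_{k_n}\ge c$ and
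$$\liminf_n\mathbb P\big(W_{k_n}-W_{l_n}\ge\sqrt{v_n}\big)>0. \tag{9}$$
Let $h(\rho)=e^{-\rho}-e^{-2\rho}$. As $k\to\infty$, we have $\omega_{ik}=h(k\mu_i)+o(1)$ uniformly for bounded $k\mu_i$.

In case (a), take $k_n=\lceil1/\mu_n\rceil$ and $l_n=2k_n$. Since $h(1)>0.2$ and $h(2)<0.12$, for large $n$ we have $v_n\ge0.2$ and
$$W_{k_n}-W_{l_n}\ge0.08\,\xi_n^2-\sum_{i\ne n}\omega_{il_n}\xi_i^2 .$$
The sum is independent of $\xi_n$ and has bounded mean, so (9) follows.

In case (b), there are $\lambda\in(1,2]$ and arbitrarily large $m$ with $V_{\lceil\lambda m\rceil}-V_m\le C\sqrt{V_m}$. The function $h$ takes no value three times. By compactness,
$$\big(h(\rho)-h(\sqrt\lambda\rho)\big)^2+\big(h(\sqrt\lambda\rho)-h(\lambda\rho)\big)^2\ge c\qquad\text{for }\rho\in[1/R,R].$$
By (R), one of the two consecutive pairs among $m,\lceil\sqrt\lambda m\rceil,\lceil\lambda m\rceil$ is a pair $(k_n,l_n)$ with $\operatorname{Var}(W_{k_n}-W_{l_n})\ge cv_n$. This difference is a weighted sum of the $\xi_i^2$ with bounded weights and diverging variance, so it is asymptotically normal. Its mean is at least $-C\sqrt{v_n}$, which proves (9).

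*Step 2: a hidden component.* By (8), there is $j=j_n$ with $k_n^{-8}\le\mu_j\le k_n^{-4}$. Let $x^0$ be any finite combination of the $\varphi_i$, and set
$$x^{(n)}=x^0+s_j^{2\nu+1}\varphi_j,\qquad\sigma_n=s_j^{2\nu+2}/\sqrt{v_n}.$$
Then $x^{(n)}\to x^0$ in $\mathcal X_\nu$, $\sigma_n\to0$ and $\theta_j=\sqrt{v_n}$.

Since $1/\sigma_n$ is bounded by a power of $k_n$, the contribution of $x^0$ to (2) at $k\in\{k_n,l_n\}$ is exponentially small. Moreover, $z_j^k=1-O(k_n^{-3})$ and $v_n=O(k_n)$. For these two values of $k$ we thus have
$$D_k=W_k^\circ-v_n-\sqrt{v_n}\,\xi_j+o_P(1),$$
where $W_k^\circ=W_k+o_P(1)$ is the sum defining $W_k$ without its $j$-th term.

Put $\zeta=(W^\circ_{k_n}-v_n)/\sqrt{v_n}$. By (9) and Chebyshev's inequality, for a large fixed $\Lambda$ the event
$$|\zeta|\le\Lambda,\qquad W^\circ_{k_n}-W^\circ_{l_n}\ge\tfrac34\sqrt{v_n}$$
has probability bounded away from zero. It is independent of $\xi_j$. If in addition $\zeta-\frac12\le\xi_j\le\zeta-\frac14$, then $D_{k_n}\ge\sqrt{v_n}/4$ and $D_{l_n}\le-\sqrt{v_n}/4$, up to $o_P(1)$. Hence the probability of a second descent eventually exceeds some $\eta>0$ that does not depend on $x^0$ or $\nu$.

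*Step 3: genericity.* Each $e_k$ is continuous in $x^*$, and a second descent is an open condition on $(e_k)$. By Fatou's lemma its probability is lower semicontinuous in $x^*$. For each integer $L$, the set of $x^*\in\mathcal X_\nu$ for which this probability exceeds $\eta$ at some $\sigma<1/L$ is therefore open. By Step 2 it is dense, and Baire's theorem concludes the proof. $\square$

We next ask whether the additional minima matter. Let
$$K=\min\{k:D_k\ge0\}.$$
This is the index at which the rule of [4] would stop if the increments were known exactly.

**Theorem 5. First minimum.**

*(i) Assume (M), (R), and $V_k\ge(\log k)^\beta$ for some $\beta>0$ and all large $k$. For every $x^*\ne0$, $e_K/\inf_ke_k\to1$ in probability as $\sigma\to0$.*

*(ii) Assume (8) and $\mu_{i+1}/\mu_i\to0$. There is $\eta>0$ such that, for every $\nu\ge0$, a generic $x^*\in\mathcal X_\nu$ satisfies*
$$\limsup_{\sigma\to0}\mathbb P\big(e_K>L\inf_ke_k\big)\ge\eta\qquad\text{for all }L.$$

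PROOF. (i) Define $m$ and $v$ as in the proof of Theorem 3, and fix $\varepsilon\le1/7$. Lemma 2 with $p>2/\beta$ and the Borel–Cantelli lemma give $W_k/V_k\to1$ almost surely. Also $K\to\infty$ and $v\to\infty$ as $\sigma\to0$. With probability tending to one, $K$ is therefore finite and
$$|D_k-V_k+B_k|\le\varepsilon(V_k+B_k+v)\qquad\text{for all }k\ge K .$$
At $k=K$ this gives $(1-\varepsilon)B_K\le(1+\varepsilon)V_K+\varepsilon v$.

It follows that $v\le4V_K$. Indeed, (M) applies if $K\ge m$, and $B_K>v/2$ if $K<m$. Thus $B_K\le(1+C\varepsilon)V_K$, and by monotonicity $D_k\ge-C\varepsilon V_K$ for all $k\ge K$. Summing,
$$e_K-e_l\le C\varepsilon\,\tau\sigma^2\,lV_l\qquad(l\ge K). \tag{10}$$

It remains to bound $e_l$ from below. Let $n=2^j\le l\le2n$ and $d=\#J_n$, and let $\bar\xi=(\xi_i)_{i\in J_n}$. By (1),
$$e_l\ge c\tau\sigma^2n\,\|\bar\xi-b(l)\|^2,\qquad b_i(l)=\frac{\theta_iz_i^l}{1-z_i^l}\quad(i\in J_n).$$
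For real $l\in[n,2n]$ we have $\|b'(l)\|\le C\|b(l)\|/n$. The part of this curve inside the centred ball of radius $3\sqrt d$ therefore has length at most $C\sqrt d$. It is covered by at most $C$ balls of radius $\sqrt d/4$.

If $\|\bar\xi-b(l)\|\le\sqrt d/4$ for some $l$, then either $\|\bar\xi\|>2\sqrt d$, or $\bar\xi$ lies within $\sqrt d/2$ of one of the centres. By Anderson's inequality and chi-square tail bounds, this has probability at most $Ce^{-cd}\le Ce^{-cj^\beta}$. The bound is summable in $j$ and uniform in $\sigma$. With probability tending to one, $e_l\ge c\tau\sigma^2lV_l$ for all $l\ge K$. Together with (10) and $e_l>e_K$ for $l<K$, this proves (i).

(ii) For a finite combination $x^0$ of the $\varphi_i$, take
$$x^{(n)}=x^0+s_{n+1}^{2\nu+1}\varphi_{n+1},\qquad\sigma_n=s_{n+1}^{2\nu+2},\qquad k_n=\lceil1/\mu_n\rceil .$$
Then $\theta_{n+1}=1$ and $z_{n+1}^{k_n}\to1$. By (8), the contribution of $x^0$ is negligible for $k\ge k_n$. Hence
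$$D_{k_n}\ge0.2\,\xi_n^2-1-\xi_{n+1}+o_P(1).$$
Consider the event $\xi_n^2\ge20$, $1\le\xi_{n+1}\le2$, which has a fixed positive probability. On it, $D_{k_n}\ge1+o_P(1)$. For large $n$, the $(n+1)$-th term of (1) also gives $e_k\ge\tau\sigma_n^2/(2\mu_{n+1})$ for all $k\le k_n$.

Now choose $l\asymp1/\mu_{n+1}$ with $z_{n+1}^l=\xi_{n+1}/(1+\xi_{n+1})+O(\mu_{n+1})$. This almost cancels the $(n+1)$-th term. The other terms of $e_l$ sum to
$$\tau\sigma_n^2\,O_P\big(\mu_n^{-1}+\mu_{n+2}\mu_{n+1}^{-2}\big)=o_P\big(\tau\sigma_n^2/\mu_{n+1}\big).$$
For each $L$, the condition "$D_k>0$ and $\min_{r\le k}e_r>Le_l$ for some $k,l$" thus eventually has probability greater than some $\eta>0$ independent of $L$, $x^0$ and $\nu$. This condition is open and implies $e_K>L\inf_ke_k$. Step 3 of the previous proof applies. $\square$

Finally we return to matrices, the setting of [4]. Restrict $A$ to the span of $\varphi_1,\dots,\varphi_N$, and let $e_k^N$ be the corresponding error. Its normalized increments $D_k^N$ are given by (2) with all sums restricted to $i\le N$. A second descent of $(e_k)$ persists in $(e_k^N)$ for large $N$. Unimodality is less immediate, because it involves all $k$.

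**Theorem 6. Discretization.** *Assume (M), (R) and (G). For every $x^*\neq0$,*
$$\lim_{\sigma\to0}\liminf_{N\to\infty}\mathbb P\big((e_k^N)_{k\ge0}\text{ is unimodal}\big)=1 .$$

PROOF. Fix $\sigma$ and put $Q=\sum_i\theta_i^2/\mu_i=\|x^*\|^2/(\tau\sigma^2)$. For $k\ge1$, the $i$-th term of (2) is at least
$$\tfrac12\omega_{ik}\xi_i^2-\tfrac32\,\theta_i^2\frac{z_i^k}{1-z_i^k}.$$
The quantity $\mu z^k/(1-z^k)$, with $z=1-\mu$, decreases in $\mu$ and is at most $1/k$.

For $k\ge1/\mu_N$ it follows that $D_k^N\ge z_N^k(\xi_N^2/4-3Q\mu_N)$. This is positive for all such $k$ with probability tending to one as $N\to\infty$.

For large $k\le1/\mu_N$, put $n=\lfloor k/(2R)\rfloor$. Every $i\in J_n$ satisfies $i\le N$ and $\omega_{ik}\ge c$, so
$$D_k^N\ge c\sum_{i\in J_n}\xi_i^2-\frac{3Q}{2k}.$$
Since $\#J_n/\log^2n\to\infty$, the Borel–Cantelli lemma shows that the right-hand side is positive beyond a finite random index that does not depend on $N$. Below that index, $D_k^N\to D_k\neq0$. The lower limit in the statement is therefore at least $\mathbb P((e_k)\text{ is unimodal})$, and Theorem 3 applies. $\square$

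## 3. Examples

We now evaluate the conditions for the two usual scales of ill-posedness.

**Theorem 7. Thresholds.** *Let $b,\gamma,a>0$ and $0<\tau\|A\|^2<1$.*

1. *If $s_i\sim b\,i^{-p}$ with $p>1/2$, or $s_i=b\exp(-\gamma i^a)$ with $a<1/3$, then for every $x^*\ne0$ the error is unimodal with probability tending to one as $\sigma\to0$.*
2. *If $s_i=b\exp(-\gamma i^a)$ with $a\ge1/3$, then for generic $x^*$ in each $\mathcal X_\nu$ the probability of a second descent does not tend to zero.*
3. *If $s_i=b\exp(-\gamma i^a)$ with $a<1$, then for every $x^*\ne0$ the risk has no second descent for small $\sigma$, and $e_K/\inf_ke_k\to1$ in probability. If $a>1$, this ratio is not bounded in probability as $\sigma\to0$, for generic $x^*$ in each $\mathcal X_\nu$.*

PROOF. Put $h_1(\rho)=\rho h'(\rho)$ and $\epsilon_k=\sum_i\mu_ie^{-k\mu_i/2}$, which tends to zero. The inequality $0\le e^{-k\mu}-(1-\mu)^k\le k\mu^2e^{-k\mu}$ gives
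$$V_k=\sum_ih(k\mu_i)+O(\epsilon_k),\qquad k\Delta V_k=\sum_ih_1(k\mu_i)+O(\epsilon_k). \tag{11}$$

For polynomial decay let $\alpha=1/(2p)$. Riemann sums and an integration by parts give
$$V_k\sim\kappa k^\alpha,\qquad k\Delta V_k\sim\alpha\kappa k^\alpha,\qquad\kappa=\int_0^\infty h(\tau b^2t^{-2p})\,dt>0 .$$
Also $\#J_k\asymp k^\alpha$. Thus (M), (R) and (G) hold.

For exponential decay with $a<1$, we have $\epsilon_k=O(k^{-1/2})$. Put $u=\log(k\tau b^2)$, $\phi(x)=2\gamma x^a$ and $H(t)=h(e^{-t})$. The two sums in (11) are $\sum_iH(\phi(i)-u)$ and $-\sum_iH'(\phi(i)-u)$.

All derivatives of $H$ are $O(e^{-|t|})$. For $x\ge1$, the $r$-th derivative in $x$ of either summand is therefore $O\big(x^{r(a-1)}e^{-|\phi(x)-u|}\big)$. By the Euler–Maclaurin formula of arbitrarily high order, the sums equal the corresponding integrals up to $O(u^{-r})$ for every $r$.

Substitute $t=\phi(x)$, so that $dx=w(t)\,dt$ with $w(t)$ a positive multiple of $t^{1/a-1}$. Since $\int H=\log2$, an integration by parts in the second integral gives
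$$V_k\sim w(u)\log2,\qquad k\Delta V_k\sim w'(u)\log2 .$$
Moreover, $\#J_k\asymp w(u)$. Hence (M) and (R) hold, $V_k\asymp(\log k)^{1/a-1}$, and
$$\sqrt{V_{\lceil\lambda k\rceil}}-\sqrt{V_k}\asymp(\log k)^{(1/a-3)/2}.$$
So (G) holds exactly when $a<1/3$.

For $a\ge1$, we have $\mu_{i+1}/\mu_i\le e^{-2\gamma}$, so $V_k$ is bounded, and (8) holds. For $a>1$ this ratio tends to zero. The claims now follow from Theorems 1, 3, 4 and 5. $\square$

Part 1 covers, for instance, numerical differentiation, where $p=1$. The backward heat equation on an interval with Dirichlet conditions has $a=2$. For that problem, stopping at the first increase of the error can lose an unbounded factor even when the increments are known exactly.

## 4. Conclusion

For Hilbert–Schmidt operators satisfying (M) and (R), with white Gaussian noise and $\tau<\|A\|^{-2}$, we characterized when the realized Landweber error is unimodal for every nonzero solution in the small-noise limit. On the scale $s_i=b\exp(-\gamma i^a)$, uniqueness of the minimum is lost at $a=1/3$. The first minimum remains asymptotically optimal for $a<1$ and can be arbitrarily poor for $a>1$; we have not settled this last comparison at $a=1$.

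The negative results concern generic solutions along sequences of noise levels, and a particular solution may behave better. All the results describe the index that the rule of [4] aims at. The additional error made by estimating the increments is a separate question.
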